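# SIRS Epidemics on Complex Networks: Fast Mixing Beyond the Spectral Threshold and the Worst-Case Mixing Time at Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact $3^n$-state Markov chain of the discrete-time SIRS epidemic on a connected undirected network. Let $\beta,\delta,\gamma\in(0,1)$ be the infection, recovery and immunity-loss probabilities, and $\lambda$ the largest adjacency eigenvalue. For fixed $\delta$ and $\gamma$, the chain is known to mix in $O(\log n)$ steps when $R_0=\beta\lambda/\delta$ is at most a constant below $1$. We strengthen this theorem in two ways. First, $R_0$ can be replaced by an explicit quantity that depends on $\gamma$ and is strictly smaller on every graph. Second, for $1/2\le R_0\le1$ and all $\delta,\gamma$, we determine the largest mixing time over all $n$-node networks up to absolute constants. The complete graph attains this order, which at $R_0=1$ is $(\sqrt{\kappa n}+n^{1/3})/\delta+(\log n)/\gamma$, where $\kappa=\gamma/(\gamma+\delta)$. The upper bound remains valid up to $R_0=1+1/(20\lambda)$. Our upper bounds on the extinction time also hold for two models with vaccination.

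## I. Introduction

A basic question about a contagion on a network is how long it can last. On a finite network the infection disappears eventually, so the useful information lies in how the time to disappearance depends on the network and on the rates. This dependence is most delicate near the epidemic threshold.

In the SIRS model, at each step an infected node infects each susceptible neighbor with probability $\beta$ and recovers with probability $\delta$. A recovered node becomes susceptible again with probability $\gamma$. Azizan Ruhi and Hassibi [1], following results for the SIS model [2], [3], proved that the exact chain has mixing time $O(\log n)$ if $R_0=\beta\lambda/\delta<1$. The linear comparison behind their theorem bounds the extinction time by a multiple of $\log n/(\delta(1-R_0))$. This bound ignores immunity and gives no information at $R_0=1$.

We improve both the hypothesis and the conclusion. Theorem III.4 replaces $R_0$ by a number $r<R_0$ that takes immunity into account. For the conclusion, define
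$$\kappa=\frac{\gamma}{\gamma+\delta},\qquad \Lambda(\sigma)=n\sigma^2(\kappa+\sigma),$$
and let $\eta_0>0$ solve $\Lambda(\eta_0)=1$. Theorems IV.4 and IV.6 show that for $1/2\le R_0\le 1$,
$$\max_G\ t_{mix}(1/4)\ \asymp\ \frac{1+\log\Lambda(\eta)}{\delta\eta}+\frac{\log n}{\gamma},\qquad \eta=\max\{1-R_0,\eta_0\}. \tag{1}$$
The implied constants are absolute. The maximum is over connected $n$-node graphs, each with $\beta=\delta R_0/\lambda$. Sparser graphs thus receive a larger $\beta$, and the result is not a consequence of comparing a graph with its supergraphs. When $\eta\to0$ and $\Lambda(\eta)\to\infty$, we also obtain the leading constant of the worst-case extinction time.

Conditions weaker than $R_0<1$ have been proved for SIS chains by tracking pairs of nodes [4]–[6]. The closest to ours is the continuous-time condition of Masuda, Preciado and Ogura [6], which corresponds to the limit of our condition as immunity becomes short. For SIRS, Joo and Lebowitz [7] derived a $\gamma$-dependent threshold on lattices as an approximation. Rigorous work on SIRS has treated stars, expanders and random graphs [8]–[12], with an emphasis on long survival.

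Near the threshold, precise results are available on the complete graph. The critical window has width $n^{-1/2}$ for SIS [13] and $n^{-1/3}$ for SIR [14], and Brightwell, House and Luczak [15] found the barely subcritical SIS extinction time. Our $\eta_0$ interpolates between these two widths. On general graphs, Lemonnier, Scaman and Vayatis [16] bounded the final *size* of a critical SIR epidemic. Like them, we combine the concavity of $1-e^{-v}$ with a Euclidean norm estimate. Decay bounds for the deterministic SIS mean-field equations are the subject of [17], [18], and Lemma IV.1 is a discrete-time estimate of that kind. To our knowledge, no earlier work determines the worst-case near-critical duration of the exact SIRS chain over all networks. The main difficulty is the dependence on $\gamma$, which is lost in any comparison with SIS.

## II. Model Description

### A. Exact Markov Chain Model

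Let $G$ be a connected simple graph on $n\ge2$ nodes, with adjacency matrix $A$ and $\lambda=\lambda_{\max}(A)\ge1$. The parameters $\beta,\delta,\gamma\in(0,1)$ may depend on $n$. We write $i\sim j$ for adjacency, $\preceq$ for entrywise inequality, and $\|\cdot\|$ for the Euclidean norm and its operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

The state $\xi(t)\in\{S,I,R\}^n$ is built from independent random variables. In step $s$, which leads from time $s$ to time $s+1$:

- each ordered pair of neighbors carries an *arrow* with probability $\beta$;
- each node carries a *recovery mark* with probability $\delta$;
- each node carries a *waning mark* with probability $\gamma$.

Let $I(s)$ be the infected set. A node is *hit* if an arrow from $I(s)$ points to it. A susceptible node becomes infected if it is hit, an infected node recovers if it has a recovery mark, and a recovered node becomes susceptible if it has a waning mark. This is the chain of [1]. We *attribute* each new infection to the lowest-numbered infected neighbor whose arrow hit the node.

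Let $T=\min\{t:I(t)=\emptyset\}$, and let $t_{ext}(\epsilon)$ be the least $t$ such that $\mathbb P(T>t)\le\epsilon$ for every initial state. The stationary distribution is concentrated on the all-susceptible state. Hence the total-variation mixing time $t_{mix}(\epsilon)$ is the least $t$ by which that state is reached with probability at least $1-\epsilon$ from every initial state. After time $T$ only waning occurs, so
$$t_{ext}(\epsilon)\le t_{mix}(\epsilon)\le t_{ext}(\epsilon/2)+\left\lceil\gamma^{-1}\log(2n/\epsilon)\right\rceil. \tag{2}$$
By the Markov property, $t_{ext}(\epsilon^k)\le k\,t_{ext}(\epsilon)$.

Let $p_i(t)=\mathbb P(i\in I(t))$. A union bound gives $p(t+1)\preceq((1-\delta)I_n+\beta A)p(t)$, as in [1]. Therefore
$$\|p(t)\|\le(1-\delta(1-R_0))^t\|p(0)\|. \tag{3}$$

### B. Nonlinear Model

Define $U(0)=1_n$ and
$$U_i(t+1)=1-\big(1-(1-\delta)U_i(t)\big)\prod_{j\sim i}\big(1-\beta U_j(t)\big). \tag{4}$$
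This is an SIS mean-field map. It is monotone on $[0,1]^n$, so $U(t)$ is nonincreasing in $t$. The following comparison is standard (cf. [3]).

**Lemma II.1.** *For every initial distribution, $p(t)\preceq U(t)$ and*
$$\mathbb P(T\le s+t\mid\xi(s))\ge\prod_{i\in I(s)}(1-U_i(t))\ge1-\sum_{i\in I(s)}U_i(t).$$

*Proof.* Call a space-time path open if in each step it either follows an arrow or stays at a node without a recovery mark. Every node infected at time $s+t$ is reached by an open path from $I(s)$. Let $u_i(t)$ be the probability that an open path of $t$ steps starts at $i$.

Harris's inequality [19] states that decreasing events in a product of Bernoulli variables are positively correlated. Applied to the possible first steps, it shows that $u(t+1)$ is at most the image of $u(t)$ under (4). Hence $u(t)\preceq U(t)$. Applied to the starting points in $I(s)$, it gives the displayed bound.

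Reversing time and all arrows preserves the law of the open paths. So $u_i(t)$ is also the probability that an open path from time $0$ ends at $i$ at time $t$, and $p_i(t)\le u_i(t)$. ∎

### C. Linear Model on the Edges

For $1\le z<1/(1-\delta)$, put $x=z(1-\delta)$ and
$$q_z=\frac{\delta x}{1-x(1-\delta)}\cdot\frac{\gamma}{1-x(1-\gamma)},\qquad \tau_z=\frac{z\beta}{1-x+\beta x(1-xq_z)}. \tag{5}$$
Both factors of $q_z$ lie in $(0,1)$. At $z=1$ we omit the subscript:
$$q=\frac{\gamma(1-\delta)}{(2-\delta)(\gamma+\delta-\gamma\delta)}\le\frac{1-\delta}{2-\delta},\qquad \tau=\frac{\beta}{\delta+\beta(1-\delta)(1-(1-\delta)q)}.$$

Let $K$ be the matrix indexed by directed edges with $K_{(k,i),(i,j)}=1$ for $j\ne k$, with $K_{(j,i),(i,j)}=q$, and with all other entries zero. Writing $\rho$ for the spectral radius, we define
$$r=\tau\,\rho(K).$$
The weight $q$ reflects the fact that a node can infect its own infector only after the latter has recovered and lost its immunity.

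## III. Epidemic Eradication ($r<1$)

### A. The Edge Model as an Upper Bound

Fix an initial distribution, a horizon $t$, and $z$ as above. Define
$$\nu_{ij}=\sum_{s=1}^tz^s\,\mathbb P(\text{a new infection of $j$ at time $s$ is attributed to $i$}),\qquad y_i=p_i(0)+\sum_{k\sim i}\nu_{ki}.$$

**Lemma III.1.** *For all $i\sim j$,*
$$\nu_{ij}\le\tau_z\big(y_i-(1-q_z)\nu_{ji}\big). \tag{6}$$
*Moreover, $z^tp(t)\preceq y$ and $\sum_{s=0}^tz^sp(s)\preceq y/(1-x)$.*

*Proof.* Set
$$h_S=\tau_z,\qquad h_I=xq_z\tau_z,\qquad h_R=\frac{x\gamma\tau_z}{1-x(1-\gamma)}.$$
Then $h_I,h_R\le h_S$, and (5) gives
$$(1-\delta)h_I+\delta h_R=q_z\tau_z,\qquad h_R=x\big((1-\gamma)h_R+\gamma h_S\big),\qquad h_S=z\beta+x\big(\beta h_I+(1-\beta)h_S\big).$$
Let $\Phi_s=z^s\mathbf 1\{i\in I(s)\}h_{\xi_j(s)}$, and let $J_s$ indicate a new infection of $j$ at time $s$ attributed to $i$.

Suppose $i\in I(s)$. Then $i$ stays infected with probability $1-\delta$, independently of the transition of $j$. If $j$ is susceptible, it becomes infected with probability at least $\beta$, while $J_{s+1}=1$ has probability at most $\beta$. In each of the three states of $j$, the identities above therefore give
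$$\mathbb E[\Phi_{s+1}+z^{s+1}J_{s+1}\mid\xi(s)]\le\Phi_s.$$

Suppose $i\notin I(s)$. Then $\Phi_s=J_{s+1}=0$, and $\Phi_{s+1}$ vanishes unless $i$ is newly infected, in which case it is at most $z^{s+1}\tau_z$. If this infection is attributed to $j$, then $j\in I(s)$, and the recovery mark of $j$ is independent of the attribution. The conditional mean of $\Phi_{s+1}$ is then $z^{s+1}q_z\tau_z$.

Take expectations and sum over $s<t$. Since $\Phi_t\ge0$ and $\mathbb E\Phi_0\le\tau_zp_i(0)$, we obtain (6).

Finally, let $f(0)=p(0)$, and let $f(k)$ be the vector of probabilities of a new infection at time $k\ge1$. Then $y=\sum_{k\le t}z^kf(k)$ and $z^sp(s)=\sum_{k\le s}x^{s-k}z^kf(k)$. The last two claims follow. ∎

### B. Comparison with the Spectral Threshold

**Lemma III.2.** *Let $\alpha,\mu\ge0$ with $\alpha\mu\le1$. Suppose that nonnegative numbers $b_i,\nu_{ij}$ satisfy $\nu_{ij}\le\alpha(y_i-\mu\nu_{ji})$ for all $i\sim j$, where $y_i=b_i+\sum_{k\sim i}\nu_{ki}$. Then*
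$$(1+\alpha\mu-\alpha\lambda)\|y\|\le(1+\alpha\mu)\|b\|.$$

*Proof.* Put $a=\alpha\mu$. Fix an edge $\{i,j\}$ with $y_i\le y_j$, and let $E_{ij}=\nu_{ij}y_j+\nu_{ji}y_i$. We claim that $(1+a)E_{ij}\le2\alpha y_iy_j$.

If $\nu_{ji}\ge\nu_{ij}$, then $E_{ij}\le\nu_{ji}y_j+\nu_{ij}y_i$, so
$$(1+a)E_{ij}\le(\nu_{ij}+a\nu_{ji})y_j+(\nu_{ji}+a\nu_{ij})y_i\le2\alpha y_iy_j.$$
If $\nu_{ji}<\nu_{ij}$, then $a\le1$ gives
$$(1+a)E_{ij}\le(1+a)(\nu_{ij}+\nu_{ji})y_j\le2(\nu_{ij}+a\nu_{ji})y_j\le2\alpha y_iy_j.$$
Summing over the edges,
$$\|y\|^2=b^Ty+\sum_{\{i,j\}}E_{ij}\le\|b\|\|y\|+\frac{\alpha}{1+a}\,y^TAy.$$
The lemma follows from $y^TAy\le\lambda\|y\|^2$. ∎

**Proposition III.3.** *On every graph, $r<R_0$. Moreover, $r<1$ whenever*
$$\beta(\lambda-g)<\delta,\qquad\text{where } g=2-\delta-q\big(1+(1-\delta)^2\big)\ge1.$$

*Proof.* Write $\mu=1-q$ and $\rho=\rho(K)$. A nonnegative left eigenvector $\nu\ne0$ for $\rho$ satisfies $\rho\nu_{ij}=y_i-\mu\nu_{ji}$, where $y_i=\sum_{k\sim i}\nu_{ki}$. If $\rho>\mu$, Lemma III.2 with $\alpha=1/\rho$ and $b=0$ gives $\rho\le\lambda-\mu$. Thus
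$$\rho\le\max\{\mu,\lambda-\mu\}\le\lambda.$$
Since $\tau<\beta/\delta$, we get $r<R_0$.

The inequality $\tau\mu<1$ is equivalent to $\beta\delta-\beta q(1-(1-\delta)^2)<\delta$, which always holds. The inequality $\tau(\lambda-\mu)<1$ is equivalent to $\beta(\lambda-g)<\delta$. Finally, $q\le(1-\delta)/(2-\delta)$ gives $q(1+(1-\delta)^2)\le1-\delta$, so $g\ge1$. ∎

The gain can be much larger on irregular graphs. On a star with $d$ leaves, $\rho(K)^2=q(d-1+q)$, so $r\le\sqrt q\,R_0$. Since $q\le\gamma/(2\delta)$, we have $r<1$ there for all $R_0<\sqrt{2\delta/\gamma}$.

If $\beta,\delta,\gamma\to0$ with fixed ratios, then $q\to\kappa/2$ and our condition takes the form $\beta(\rho(K)-1+q)<\delta$. At $q=1/2$ this is the SIS condition of [6, Corollary 5]. For every $\kappa<1$ its left side is strictly smaller.

### C. Mixing Time of the MC

**Theorem III.4.** *If $r<1$, then for every initial state and every integer $t\ge0$,*
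$$\mathbb P(T>t)\le\frac{2n^4}{q(1-r)}\Big(1+\frac{\delta(1-r)}{30}\Big)^{-t}.$$
*In particular, if $\delta,\gamma$ are fixed and $r$ is at most a constant below $1$, the mixing time is $O(\log n)$.*

*Proof.* Let $\sigma=(1-r)/30$, $z=1+\delta\sigma$ and $x_1=1-\delta$. Then $x\le x_1+\delta\sigma<1$ and $z\le1/(1-\sigma)$. Both denominators in $q_z$ are at least $\delta$ at $z=1$, and they decrease by at most $\delta\sigma$. Hence $q_z\le q(1-\sigma)^{-3}$.

The denominator of $\tau_z$ is $D_z=1-x(1-\beta)-\beta x^2q_z$. Since $q\le1/2$, we have $D_1\ge\delta+\beta x_1^2q$. Thus
$$D_1-D_z\le\delta\sigma+\beta x_1^2q\big((1-\sigma)^{-5}-1\big)\le6\sigma D_1.$$
It follows that $\tau_z(1-\sigma)^{-3}\le\tau':=\tau/(1-10\sigma)$. Viewing $\nu$ as a row vector, (6) now gives
$$\nu\preceq\tau'(\mathbf 1+\nu K).$$
Let $\rho=\rho(K)$ and $r'=\tau'\rho$. Then $1-r'\ge\frac23(1-r)>0$, so iteration yields $\nu\preceq\sum_{k\ge0}(\tau')^{k+1}\mathbf 1K^k$.

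We next bound the entries of $K^k$. Let $\bar e$ be the reversal of a directed edge $e$. Then $(K^k)_{ef}=(K^k)_{\bar f\bar e}$. Consider the closed walks that go from $e$ to $f$, step to $\bar f$, go to $\bar e$, and step to $e$. They show that
$$q^2\big((K^k)_{ef}\big)^2\le(K^{2k+2})_{ee}\le\rho^{2k+2},$$
because a diagonal entry of a nonnegative matrix is at most its spectral radius. So $(K^k)_{ef}\le\rho^{k+1}/q$.

There are at most $n^2$ directed edges, and therefore
$$\sum_iy_i\le n+\frac{n^4r'}{q(1-r')}\le\frac{2n^4}{q(1-r)}.$$
By Lemma III.1, $\mathbb P(T>t)\le\sum_ip_i(t)\le z^{-t}\sum_iy_i$. The statement about mixing follows from (2). ∎

## IV. Eradication up to the Critical Point ($R_0\le1+\frac1{20\lambda}$)

The definition of $\Lambda$ gives, for $k\ge1$,
$$k^2\Lambda(\sigma)\le\Lambda(k\sigma)\le k^3\Lambda(\sigma). \tag{7}$$
It also gives $\eta_0<1$ and
$$\max\{\sqrt{\kappa n},\,n^{1/3}\}\le1/\eta_0\le\sqrt{\kappa n}+n^{1/3}. \tag{8}$$
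Put
$$\beta'=-\log(1-\beta),\qquad\omega=\max\{0,\ \beta'\lambda/\delta-1\}.$$
Call $\sigma\in(0,1]$ *admissible* if $\sigma=1$ or $\sigma\ge16\omega$. We will use the tangent-line bound
$$1-e^{-v}\le(1-\sigma)v+\sigma^2\qquad(v\ge0,\ 0\le\sigma\le1). \tag{9}$$
For $\sigma<1$ it holds because the maximum of $1-e^{-v}-(1-\sigma)v$ is $\sigma+(1-\sigma)\log(1-\sigma)\le\sigma^2$. For $\sigma=1$ it is trivial.

We prove two estimates on the time scale $1/(\delta\sigma)$, both in root mean square over the nodes. An infection has descendants that long with probability $O(\sigma)$. Within that time, the infection probabilities fall to $O(\sigma(\kappa+\sigma))$. The product of these two quantities, multiplied by $n$, has order $\Lambda(\sigma)$. Lemmas IV.1–IV.3 make no assumption on $R_0$ beyond their stated hypotheses.

### A. Decay of the Nonlinear Model

**Lemma IV.1.** *If $\sigma$ is admissible and $t\ge1/(\delta\sigma)$, then $\|U(t)\|\le8\sigma\sqrt n$.*

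*Proof.* The case $\sigma=1$ is trivial, so assume $\sigma\ge16\omega$. Fix $i$ and $s$, and let $b=1-\prod_{j\sim i}(1-\beta U_j(s))$. Then
$$U_i(s+1)=(1-\delta)U_i(s)+b\big(1-(1-\delta)U_i(s)\big).$$
The inequality $U_i(s+1)\le U_i(s)$ gives $U_i(s)\ge b/(\delta+(1-\delta)b)$. Substituting this in the last term,
$$U_i(s+1)\le(1-\delta)U_i(s)+\delta\,\frac{b}{\delta+(1-\delta)b}.$$
Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $1/\delta$. By Jensen's inequality and the bound $1-\beta u\ge(1-\beta)^u$ on $[0,1]$,
$$\frac{b}{\delta+(1-\delta)b}=1-\mathbb E(1-b)^\Gamma\le1-(1-b)^{1/\delta}\le1-e^{-\beta'(AU(s))_i/\delta}.$$
Write $a_s=\|U(s)\|/\sqrt n\le 1$. Apply (9) with parameter $a_s/2$ and take norms:
$$a_{s+1}\le(1+\delta\omega-\delta a_s/2)a_s+\delta a_s^2/4=a_s(1+\delta\omega-\delta a_s/4).$$
If $a_t\le8\omega$, we are done. Otherwise $a_s>8\omega$ for all $s\le t$, so $a_{s+1}\le a_s(1-\delta a_s/8)$. Then $1/a_{s+1}\ge1/a_s+\delta/8$, and $a_t\le8/(\delta t)\le8\sigma$. ∎

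### B. The Effect of Immunity

A node without a waning mark in a given time window can be newly infected at most once in that window. Its exposure to infection, however, depends on its own history. We remove this dependence by deleting the arrows into the node, as in the cavity method for SIR epidemics [20]. Since deletion may increase infection elsewhere, we bound all deleted processes at once.

**Lemma IV.2.** *Let $16\omega\le\sigma\le1$, and let $L\ge2$ be an integer with $\gamma L\le1/2$ and $\sigma\delta L\le1$. For every initial distribution,*
$$\Big\|\frac1L\sum_{t<L}p(t)\Big\|\le\Big(1-\frac{\sigma\delta L}{24}\Big)\big(\|p(0)\|+\sigma^2\sqrt n\big).$$

*Proof.* Condition on $\xi(0)$ and on the waning marks in steps $0,\dots,L-1$. Let $X$ be the indicator vector of $I(0)$, and let $W$ be the set of nodes with at least one of these marks.

For a set $Z$ of nodes, the *$Z$-process* is the process with all arrows into $Z$ deleted. In this process, let $Y_i^Z(t)$ be the conditional expected number of times $s<t$ at which $i$ is infected. Let $F_i^Z(t)$ be the conditional expected number of new infections of $i$ at times $1,\dots,t$. Summing the one-step equations gives, for $t<L$,
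$$Y^Z(t+1)=(1-\delta)Y^Z(t)+X+F^Z(t),\qquad F^Z(t)\preceq\beta'AY^Z(t).$$
Clearly $F_i^Z=0$ for $i\in Z$.

Now let $i\notin Z\cup W$. This node is newly infected at most once in the window, and only if it is hit. The $Z$-process and the $(Z\cup\{i\})$-process agree up to the start of the first step in which $i$ is hit. Let $H$ count the pairs $(j,s)$ with $j\sim i$ and $s<t$ such that $j$ is infected at time $s$ in the $(Z\cup\{i\})$-process. That process is independent of the arrows into $i$. By (9),
$$F_i^Z(t)\le\mathbb E\big[1-e^{-\beta'H}\big]\le(1-\sigma)\beta'\big(AY^{Z\cup\{i\}}(t)\big)_i+\sigma^2.$$

Let $\bar Y(t)$ be the entrywise maximum of $Y^Z(t)$ over all $Z$. Let $D$ be the diagonal matrix with $D_{ii}=1$ for $i\in W$ and $D_{ii}=1-\sigma$ otherwise. We have shown that
$$\bar Y(t+1)\preceq\big((1-\delta)I_n+\beta'DA\big)\bar Y(t)+X+\sigma^21_n.$$
Since $\bar Y(0)=0$,
$$Y^\emptyset(L)\preceq\sum_{t<L}\big((1-\delta)I_n+\beta'DA\big)^t(X+\sigma^21_n). \tag{10}$$

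We now remove the conditioning. The set $W$ is independent of $X$, and $\mathbb P(i\in W)\le\gamma L\le1/2$. For any nodes $i_1,\dots,i_k$, with repetitions allowed, Hölder's inequality gives
$$\mathbb E\prod_{l=1}^kD_{i_li_l}\le\mathbb E D_{11}^k\le\tfrac12\big(1+(1-\sigma)^k\big).$$
Expanding over walks, $\mathbb E(DA)^k\preceq\frac12(1+(1-\sigma)^k)A^k$. Put $M_u=(1-\delta)I_n+(1-u)\beta'A$. The binomial theorem and (10) yield
$$\sum_{t<L}p(t)\preceq\sum_{t<L}\tfrac12\big(M_0^t+M_\sigma^t\big)\big(p(0)+\sigma^21_n\big).$$

We have $\|M_u\|\le1+\delta\omega-\delta u$. With $v=\sigma\delta t\le1$, it follows that
$$\tfrac12\|M_0^t+M_\sigma^t\|\le\tfrac12\big(e^{v/16}+e^{-15v/16}\big)\le\tfrac12\Big(2+\frac v8-\frac{15v}{32}\Big)\le1-\frac v6.$$
The average of $t$ over $0,\dots,L-1$ is at least $L/4$, which proves the lemma. ∎

The vector on the left in Lemma IV.2 is the vector of infection probabilities at an independent uniform time in the window. The chain can be restarted at that time, so the lemma can be iterated.

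**Lemma IV.3.** *Let $\sigma$ be admissible. For every initial distribution there is a random time, independent of the chain and at most $102/(\delta\sigma)$, at which the vector $\bar p$ of infection probabilities satisfies*
$$\|\bar p\|\le384\,\sigma(\kappa+\sigma)\sqrt n.$$

*Proof.* If $\kappa+\sigma\ge1/8$, take the time $\lceil1/(\delta\sigma)\rceil$ and apply Lemmas II.1 and IV.1. We induct on the number of doublings of $\sigma$ needed to reach this case.

Suppose $\kappa+\sigma<1/8$. Then $\sigma\ge16\omega$, and $2\sigma$ is admissible. By induction, after at most $51/(\delta\sigma)$ steps the norm is at most $1536\,\sigma(\kappa+\sigma)\sqrt n$. Set
$$L=\Big\lfloor\frac1{4\delta(\kappa+\sigma)}\Big\rfloor,\qquad\ell=\delta L.$$
Then $L\ge2$, $\sigma\ell\le1$ and $\ell\ge1/(8(\kappa+\sigma))$. Also $\gamma L\le1/(4(1-\kappa))\le1/2$.

Apply Lemma IV.2 successively $k=\lceil50/(\sigma\ell)\rceil$ times. This takes at most $kL\le51/(\delta\sigma)$ further steps. The resulting norm, divided by $\sqrt n$, is at most
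$$e^{-50/24}\cdot1536\,\sigma(\kappa+\sigma)+\frac{24\sigma}{\ell}\le(192+192)\,\sigma(\kappa+\sigma).\qquad∎$$

### C. Mixing Time of the MC

We can now prove the main upper bound.

**Theorem IV.4.** *Suppose $R_0\le1+1/(20\lambda)$, and let*
$$\eta=\max\Big\{1-R_0,\ \frac1{20\lambda},\ \eta_0\Big\}.$$
*There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$,*
$$t_{ext}(\epsilon)\le\frac{\log\Lambda(\eta)+C\log(1/\epsilon)}{\delta\eta}. \tag{11}$$
*The same bound holds for $t_{mix}(\epsilon)$ after adding $\lceil\gamma^{-1}\log(2n/\epsilon)\rceil$. Both bounds remain true if $\eta$ is replaced by any number in $[\eta_0,\eta]$.*

*Proof.* *Step 1: splitting the time axis.* Let $\sigma$ be admissible. Let $\bar p(s)$ be the vector of infection probabilities $s$ steps after the random time of Lemma IV.3, and let $V=U(\lceil1/(\delta\sigma)\rceil)$. Lemmas II.1, IV.1 and IV.3 give, for $0\le s\le t$,
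$$\mathbb P\Big(T>t+\frac{104}{\delta\sigma}\Big)\le V^T\bar p(s),\qquad\|V\|\,\|\bar p(0)\|\le3072\,\Lambda(\sigma). \tag{12}$$

Every $\sigma\in[\min\{1,20/\lambda\},1]$ is admissible. Indeed, if $\sigma<1$ then $\lambda>20$. So $\beta\le R_0/\lambda\le1/2$, whence $\beta'\le\beta+\beta^2$ and
$$16\omega\le16\Big(\frac1{20\lambda}+\frac{R_0^2}\lambda\Big)\le\frac{20}\lambda.$$

*Step 2: decay in the middle period.* Let $\eta_1=\max\{1-R_0,1/(20\lambda)\}$ and $\sigma=\min\{1,400\eta_1\}$. Then $\sigma$ is admissible, $\sigma\ge\eta_1$, and $\Lambda(\sigma)\le400^3\Lambda(\eta_1)$. We claim that
$$\mathbb P\Big(T>t+\frac{104}{\delta\eta_1}\Big)\le C\Lambda(\eta_1)e^{-\delta\eta_1t}\qquad\text{for integers }t\ge\frac1{\delta\eta_1}. \tag{13}$$
If $\eta_1=1-R_0$, this follows from (3) and (12).

Otherwise $\eta_1=1/(20\lambda)\le1/20$ and $|R_0-1|\le\eta_1$. Since $\beta=20\delta\eta_1R_0$, we have $19\delta\eta_1\le\beta\le1.05\delta$. Take $z=1+2\delta\eta_1$. Then $1-x\ge0.9\delta$, and (5) gives
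$$q_z\le\frac{\delta x}{1-x+\delta x}\le\frac1{1.9},\qquad\tau_z\le\alpha:=\frac{z\beta}{1-x}\le1.3.$$
Apply Lemma III.1 to the restarted chain. By (6), the hypothesis of Lemma III.2 holds with this $\alpha$, with $\mu=0.4$, and with $b=\bar p(0)$. Furthermore,
$$\begin{aligned}(1-x)(1+\alpha\mu-\alpha\lambda)&=1-z(1-\delta+\beta\lambda-0.4\beta)\\&\ge1-(1+2\delta\eta_1)(1-6\delta\eta_1)\ \ge\ 2(z-1).\end{aligned}$$
Since $1+\alpha\mu\le2$, the two lemmas yield
$$\Big\|\sum_{s=0}^tz^s\bar p(s)\Big\|\le\frac{\|y\|}{1-x}\le\frac{\|\bar p(0)\|}{z-1}.$$
Multiply the first inequality of (12) by $z^s$ and sum over $s\le t$. This gives
$$\mathbb P\Big(T>t+\frac{104}{\delta\sigma}\Big)\le\frac{3072\,\Lambda(\sigma)}{z^{t+1}-1}.$$
As $z\ge e^{\delta\eta_1}$, (13) follows.

*Step 3: conclusion.* By (13),
$$t_{ext}(\epsilon)\le\frac{\max\{0,\log\Lambda(\eta_1)\}+C\log(1/\epsilon)}{\delta\eta_1}.$$
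If $\eta_1\ge\eta_0$, this is (11). If $\eta_0/40000\le\eta_1<\eta_0$, it gives (11) with a larger $C$.

If $\eta_1<\eta_0/40000$, take $\sigma=\eta_0/100$. This is admissible because $\sigma\ge400\eta_1\ge20/\lambda$, and $\Lambda(\sigma)\le10^{-4}$ by (7). Using (12) with $t=0$ gives $t_{ext}(1/2)\le10400/(\delta\eta_0)$. Then $t_{ext}(2^{-k})\le k\,t_{ext}(1/2)$ implies (11).

The bound on $t_{mix}$ follows from (2). For the last assertion, take $C\ge3/\log2$. Since $\eta\Lambda'(\eta)/\Lambda(\eta)\le3$, the right side of (11) is nonincreasing in $\eta\ge\eta_0$. ∎

For example, if $\delta$ and $\gamma$ are fixed and $R_0\le1+1/(20\lambda)$, every network mixes in $O(\min\{\sqrt n,\lambda\log n\})$ steps.

### D. Tightness of the Bound

**Lemma IV.5.** *Let $G$ be complete, let $1/2\le R_0\le1$, and put $m=1-\delta(1-R_0)$. Suppose that $t$ is an integer such that $v=\delta t\ge1$ and $m^t\Lambda(1/v)\ge10^5$. Then $\mathbb P(T>t)\ge0.9$ for some initial state.*

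*Proof.* Let $k_s$ and $l_s$ be the numbers of infected and recovered nodes at time $s$. Start from $l_0=0$ and $k_0=\lceil v\Lambda(1/v)/1000\rceil$. This is possible because $v\Lambda(1/v)\le2n$.

Given $(k_s,l_s)=(k,l)$, the numbers of recoveries, losses of immunity and new infections are independent binomial variables. The last has parameters $n-k-l$ and $1-(1-\beta)^k$. We use $\beta k-\beta^2k^2/2\le1-(1-\beta)^k\le\beta k$ and $(n-1)\beta=\delta R_0\le\delta$. Conditionally on $(k,l)$,
$$mk-\beta k(2k+l)\le\mathbb Ek_{s+1}\le mk,\qquad\operatorname{Var}k_{s+1}\le2\delta k,\qquad\operatorname{Cov}(k_{s+1},l_{s+1})\le0.$$
In particular, $\mathbb Ek_s\le k_0m^s$ unconditionally.

Put $a_s=m^{-s}\mathbb Ek_s^2$ and $b_s=m^{-s}\mathbb E[k_sl_s]$. Since $1/2\le m\le1$,
$$a_{s+1}\le ma_s+4\delta k_0,\qquad b_{s+1}\le(1-\gamma)b_s+\delta a_s.$$
Hence, for $s\le t$,
$$a_s\le k_0^2m^s+4vk_0,\qquad b_s\le\min\{\delta/\gamma,v\}\,k_0(k_0+4v).$$
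We also have $\beta/m\le4\delta/n$ and
$$2+\min\{\delta/\gamma,v\}\le3\min\{1/\kappa,v\}\le\frac6{\kappa+1/v}.$$
Summing the lower bound on the conditional mean therefore gives
$$\frac{\mathbb Ek_t}{k_0m^t}\ge1-\frac{\beta}{mk_0}\sum_{s<t}(2a_s+b_s)\ge1-\frac{24(k_0/v+4)}{\Lambda(1/v)}\ge0.97.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(k_t>0)\ge\frac{(\mathbb Ek_t)^2}{\mathbb Ek_t^2}\ge\frac{0.97^2}{1+4v/(k_0m^t)}\ge\frac{0.97^2}{1.04}>0.9.\qquad∎$$

**Theorem IV.6.** *Let $n\ge2$, $\delta,\gamma\in(0,1)$ and $1/2\le R_0\le1$, and put $\eta=\max\{1-R_0,\eta_0\}$. Take maxima over connected $n$-node graphs, each with $\beta=\delta R_0/\lambda$. Then, up to absolute constants,*
$$\max_Gt_{ext}(1/4)\asymp\frac{1+\log\Lambda(\eta)}{\delta\eta},$$
*and (1) holds. Along any sequence of such parameters with $\eta\to0$ and $\Lambda(\eta)\to\infty$,*
$$\max_Gt_{ext}(1/4)=(1+o(1))\,\frac{\log\Lambda(\eta)}{\delta\eta}.$$
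*The complete graph achieves all the lower bounds.*

*Proof.* The upper bounds follow from Theorem IV.4. For the lower bounds, let $G$ be complete.

Put $h=3+\log\Lambda(\eta)\ge3$ and $u=ch$, where $c\le1$ is a small constant. Suppose first that $u\ge\eta$, and take $t=\lceil u/(\delta\eta)\rceil$. Then $1\le v=\delta t\le2u/\eta$. Since $1-R_0\le1/2$, we have $m^t\ge e^{-2\eta v}\ge e^{-4u}$. By (7),
$$m^t\Lambda(1/v)\ge\frac{e^{-4u}\Lambda(\eta)}{\max\{4u^2,8u^3\}}\ge\frac{e^{(1-4c)h-3}}{8c^2h^3}.$$
For a small enough absolute $c$, this exceeds $10^5$ for all $h\ge3$. Lemma IV.5 then gives $t_{ext}(1/4)\ge u/(\delta\eta)$.

Suppose instead that $u<\eta$. A single infected node stays infected for $t$ steps with probability at least $1-\delta t$. Hence $t_{ext}(1/4)\ge1/(2\delta)\ge u/(2\delta\eta)$. This proves the first claim.

For (1) it remains to show that $t_{mix}(1/4)\ge c(\log n)/\gamma$. If $\gamma\le1/2$, start with all nodes recovered. For $t\le(\log n)/(2\gamma)$, each node is independently still recovered with probability at least $1/n$. So the chain is unabsorbed with probability at least $1-1/e$. If $\gamma>1/2$, the first claim suffices, since the monotonicity used in Theorem IV.4 gives $h/\eta\ge3+\log\Lambda(1)\ge\log n$.

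Finally, let $\eta\to0$ and $\Lambda(\eta)\to\infty$, so that eventually $\eta=1-R_0$. Fix $a\in(0,1)$, and take $u=(1-a)\log\Lambda(\eta)$ and $t=\lceil u/(\delta\eta)\rceil$. Then
$$m^t\ge e^{-\eta v/(1-\eta)}=\Lambda(\eta)^{-1+a-o(1)},\qquad\Lambda(1/v)\ge\Lambda(\eta)/(2u)^3.$$
The product tends to infinity, so Lemma IV.5 applies. Letting $a\to0$ completes the proof. ∎

By (8), the worst-case extinction time at $R_0=1$ has order $(\sqrt{\kappa n}+n^{1/3})/\delta$. It passes from the SIS scale to the SIR scale as $\gamma/\delta$ decreases to $n^{-1/3}$.

## V. Epidemic Spread ($1\le R_0\le2$)

The same estimates limit how quickly the duration can grow above the threshold.

**Theorem V.1.** *Suppose $1\le R_0\le2$ and $\beta\le1/2$, and let $\eta=\max\{R_0-1,\eta_0\}$. There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$,*
$$t_{ext}(\epsilon)\le\frac{e^{C\Lambda(\eta)}}{\delta\eta}\log\frac1\epsilon.$$

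*Proof.* If $R_0-1\le1/(20\lambda)$, this follows from the last assertion of Theorem IV.4. Otherwise $1/\lambda\le20\eta$. From $\beta'\le\beta+\beta^2$ we get $\beta'\lambda/\delta\le3$ and $\omega\le\eta+4/\lambda\le81\eta$. So $\sigma=\min\{1,1300\eta\}$ is admissible.

Let $t_0=\lceil1/(\delta\sigma)\rceil$ and $V=U(t_0)$. Since $U(t)\preceq V$ for $t\ge t_0$, induction on $k$ in (4) gives
$$1-U_i(t_0+k)\ge e^{-k\beta'(AV)_i}\big(1-(1-\delta)^kV_i\big).$$
Take $k=\lceil1/\delta\rceil$ and put $w_i=-\log(1-U_i(t_0+k))$. As $(1-\delta)^k\le1/e$, we have $w\preceq k\beta'AV+V$. Hence $\|w\|\le7\|V\|\le56\sigma\sqrt n$.

Run the chain to the random time of Lemma IV.3, and then for $t_0+k$ more steps. By Lemma II.1 and Jensen's inequality,
$$\mathbb P\Big(T\le\frac{106}{\delta\sigma}\Big)\ge e^{-w^T\bar p}\ge e^{-C\Lambda(\sigma)}.$$
This holds for every initial state, so it can be applied to successive time intervals. The theorem follows from $\sigma\ge\eta$, (7) and $\Lambda(\eta)\ge1$. ∎

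Under these assumptions, the bound $O(1/(\delta\eta_0))$ thus holds throughout the window $R_0\le1+O(\eta_0)$.

## VI. Vaccination

In [1], a susceptible node may also be vaccinated, with probability $\theta\in(0,1)$ per step. Suppose the node has $k$ infected neighbors.

- In the *infection-dominant* model, it becomes infected with probability $1-(1-\beta)^k$ and recovered with probability $\theta(1-\beta)^k$. We put $\tilde\beta=\beta$.
- In the *vaccination-dominant* model, these probabilities are $(1-\theta)(1-(1-\beta)^k)$ and $\theta$. We put $\tilde\beta=(1-\theta)\beta$.

**Corollary VI.1.** *In both models, the bounds on $T$ and $t_{ext}$ in Theorems III.4, IV.4 and V.1 hold with $\beta$ replaced by $\tilde\beta$ in all definitions and hypotheses. Moreover,*
$$t_{mix}(\epsilon)\le t_{ext}(\epsilon/2)+\Big\lceil\frac{\log(2n/\epsilon)}{1-|1-\gamma-\theta|}\Big\rceil.$$

*Proof.* For $k\ge1$, the infection probability lies between $\tilde\beta$ and $1-(1-\tilde\beta)^k$. In the second model, the upper bound follows from the concavity of $\beta\mapsto1-(1-\beta)^k$. We can therefore build the chain from arrows of probability $\tilde\beta$ and one extra uniform variable per node and step. Given $k$ and whether the node is hit, this variable selects the next state of a susceptible node. Infection is possible only if the node is hit.

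Inequality (3) and Lemmas II.1, III.1 and IV.2 use only two facts about the transition of a susceptible node. Infection requires a hit, and an infected neighbor makes its probability at least $\tilde\beta$. In Lemma III.1, a transition from $S$ to $R$ is harmless because $h_R\le h_S$. The upper bounds on $T$ follow from these statements as before.

After time $T$, the nodes are independent two-state chains with second eigenvalue $1-\gamma-\theta$. After $s$ further steps, their joint law is within $n|1-\gamma-\theta|^s$ of stationarity. This gives the bound on $t_{mix}$. ∎

## VII. Conclusions

For fixed recovery and waning probabilities, the exact SIRS chain mixes in logarithmic time whenever $r$ is at most a constant below $1$, and $r<\beta\lambda/\delta$ on every network. For $1/2\le\beta\lambda/\delta\le1$, formula (1) gives the worst-case mixing time up to absolute constants, including its dependence on the duration of immunity. We have not shown that $r=1$ is the exact threshold of any particular network, or that the term $1/(20\lambda)$ in Theorem IV.4 and the exponent in Theorem V.1 are optimal.
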